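# Sampling Patterns Decide the Limit of Non-convex Stochastic Gradient Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic gradient process is a gradient flow whose data point is switched by a Markovian index process. For strongly convex losses, its limit under a decreasing learning rate depends on the index process only through the stationary measure. We show that the opposite holds for shallow and densely connected deep sigmoidal networks. Fix a data distribution with a positive density on a bounded domain. For every nondegenerate, irreducible local minimizer of the risk, however poor, we give an explicit reversible and geometrically ergodic index process with this same stationary measure. It makes the stochastic gradient process converge to that minimizer, up to symmetries, from every initial value. In discrete time, the construction gives an unbiased stochastic gradient method with polynomially decaying step size that converges almost surely to the prescribed minimizer. If instead the index process is fixed first, for instance as a reflected Brownian motion, and the data are close enough to an irreducible network, the limit is the global minimizer. No noise is injected, and no overparameterization is needed.

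## 1 Introduction

A machine learning model is usually trained by minimizing an expected loss from a stream of samples. The samples need not be independent: they may be simulated by a Markov chain, arrive as a time series, or be reweighted on purpose. Jin et al. (2021), building on Latz (2021), describe such sampling patterns by an *index process* that drives a gradient flow. For strongly convex losses, they prove that all admissible patterns with the same stationary measure lead to the same limit.

Their experiments raise two questions that this theory leaves open. What does the process converge to when it trains a neural network? And how strong is the implicit regularization exerted by the sampling pattern? We address both questions for sigmoidal networks.

### 1.1 Problem setting and state of the art

We consider the regression problem

$$\min_{\theta\in X}\Phi(\theta):=\int_S f(\theta,y)\,\pi(\mathrm dy),\qquad f(\theta,y):=\tfrac12\big(u(\theta,x)-\ell\big)^2,\quad y=(x,\ell). \tag{1}$$

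Here $S\subset\mathbb R^d\times\mathbb R$ is a compact set of inputs and labels, $X\subset\mathbb R^K$ is compact and convex, and $u$ is a neural network. Gradients are taken in $\theta$. Given an index process $(V_t)_{t\ge0}$ with stationary measure $\pi$, the *stochastic gradient process* solves

$$\dot\xi_t=P_{\xi_t}\big(-\nabla f(\xi_t,V_{\beta(t)})\big),\qquad \beta(t)=\int_0^t\mu(s)\,\mathrm ds. \tag{2}$$

The map $P_\theta$ projects onto the tangent cone of $X$ at $\theta$, and $1/\mu$ is the learning rate. If $\mu\equiv1/\varepsilon$, we write $\theta^\varepsilon_t$ for the solution.

Without convexity, classical stochastic approximation gives convergence to critical points, with a limit that depends on the initial value (Kushner and Yin, 2003). Global results typically add or postulate Gaussian noise (Kushner, 1987; Gelfand and Mitter, 1991; Ozgul et al., 2026). Wojtowytsch (2021) obtains global convergence when the noise is unbounded but vanishes at zero loss.

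For independent samples, Azizian et al. (2024, 2025) show that stochastic gradient descent (SGD) concentrates on the ground state of an implicitly defined energy. This energy depends on the noise, and its ground state need not minimize $\Phi$. They assume that all transitions between critical components have finite cost. With bounded sampling noise, transitions can be impossible (Shirokoff and Zaleski, 2024).

It is also known that the order of the data matters. Shumailov et al. (2021) disrupt training experimentally by adversarial reordering, and Liu et al. (2017) speed it up by choosing samples as a function of the current iterate. Importance sampling, in contrast, is mostly viewed as a way to reduce variance (Zhao and Zhang, 2015). We are not aware of earlier work that determines which minimizers of a network's risk can be produced by stationary, unbiased sampling patterns.

### 1.2 This work

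Let $\theta_*$ be a local minimizer of $\Phi$ and let $\kappa>0$ be small. We let the index process leave the sample $y$ at rate

$$\lambda(y)=\kappa+f(\theta_*,y)$$

and draw the next sample with probability proportional to $\lambda\,\mathrm d\pi$. The stationary measure is still $\pi$, so problem (1) is unchanged. The index process never looks at the iterate.

Long stays now occur only at samples that $\theta_*$ fits almost exactly. During these stays, the network is effectively trained on noise-free labels generated by $\theta_*$. We show that reaching $\theta_*$ in this way has probability at least $e^{-C\kappa\mu}$, while leaving it has probability at most about $e^{-c\sqrt\kappa\,\mu}$.

Our contributions are the following.

- **Selection.** Every nondegenerate, irreducible local minimizer is, up to symmetries, the limit of (2) from all initial values for the index process above (Theorem 8). For shallow networks, irreducibility is automatic.
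- **Unbiased SGD.** With importance sampling and a polynomially decaying step size, the same selection holds almost surely (Theorem 9).
- **Global convergence.** For a fixed index process and sufficiently accurate functional data, the limit is the global minimizer (Theorem 10). This covers reflected Brownian motion and the learning rate $0.01/\log(t+2)^{0.3}$ used by Jin et al.

Section 2 introduces the index processes. Section 3 proves that noise-free samples can lead the network to the parameter that generated them. Section 4 studies the longtime behavior of (2), Section 5 treats SGD, and Section 6 treats functional data. We conclude in Section 7.

## 2 The index process: ergodicity and averaging

We write $\pi(\varphi)=\int\varphi\,\mathrm d\pi$. The letters $C,c$ denote positive constants that may change from line to line. The following two assumptions correspond to Lemma 1 and Assumption 4 of Jin et al. (2021).

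**Assumption 1.** $V$ is a càdlàg Feller process on $S$, and $\sup_y\|\mathbb P_y(V_t\in\cdot)-\pi\|_{\rm TV}\le Ce^{-ct}$.

**Assumption 2.** $\mu$ is positive, non-decreasing and $C^1$, with $\mu(t)\to\infty$ and $t\mu'(t)/\mu(t)\to0$.

Assumption 2 implies $\mu(t/2)/\mu(t)\to1$. We say that a time interval has *speed* $\bar\mu$ if $\bar\mu/2\le\mu\le\bar\mu$ on it.

### 2.1 Example 1: Weighted jump processes

Let $\lambda:S\to(0,\infty)$ be continuous and put $\pi_\lambda:=\lambda\pi/\pi(\lambda)$. The *weighted jump process* has generator

$$\mathcal L\varphi(y)=\lambda(y)\big(\pi_\lambda(\varphi)-\varphi(y)\big).$$

It is reversible with respect to $\pi$, because $\pi(\mathrm dy)\lambda(y)\pi_\lambda(\mathrm dy')$ is symmetric. Two copies can be coupled to jump to a common point at rate $\min\lambda$. Hence Assumption 1 holds.

### 2.2 Example 2: Functional data

Let $g$ be continuous on $[-1,1]^d$ and put $V_t=(x_t,g(x_t))$. We call the input process $(x_t)$ *admissible* if it satisfies Assumption 1 with a stationary measure of full support and if

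$$\inf_x\mathbb P_x\Big(\int_0^1|x_t-x'|\,\mathrm dt<\delta\Big)>0\qquad\text{for all }x'\in[-1,1]^d,\ \delta>0. \tag{3}$$

Weighted jump processes with full support are admissible: they can jump early to a point near $x'$ and stay there. Reflected Brownian motion is admissible too, since it is a Lipschitz image of Brownian motion and Wiener measure has full support.

### 2.3 Approximation of the full gradient flow

For every bounded measurable sample path $(y_t)$, the equation $\dot\theta=P_\theta(-\nabla f(\theta,y_t))$ has a unique Lipschitz solution. For a constant sample, it holds at every time for the right derivative (Brezis, 1973, Chapter III). Since $v-P_\theta(v)$ is normal to $X$ at $\theta$,

$$(\theta-\theta')\cdot\big(P_\theta(v)-P_{\theta'}(v')\big)\le(\theta-\theta')\cdot(v-v'). \tag{4}$$

By Grönwall's inequality, two solutions satisfy

$$\sup_{t\le T}|\theta_t-\theta'_t|\le C_T\Big(|\theta_0-\theta_0'|+\int_0^T|y_t-y_t'|\,\mathrm dt\Big). \tag{5}$$

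**Lemma 1.** *Let Assumption 1 hold and let $[s,s+T]$ have speed $\bar\mu\ge1$. Let $\dot\zeta=P_\zeta(-\nabla\Phi(\zeta))$ with $\zeta_s=\xi_s$. From any state at time $s$,*
$$\mathbb E|\xi_{s+T}-\zeta_{s+T}|^2\le C_T\,\bar\mu^{-1/2}.$$

*Proof.* Put $G=\nabla f-\nabla\Phi$ and $h=\bar\mu^{-1/2}$. By (4),

$$\tfrac{\mathrm d}{\mathrm dt}|\xi_t-\zeta_t|^2\le C|\xi_t-\zeta_t|^2-2(\xi_t-\zeta_t)\cdot G(\zeta_t,V_{\beta(t)}).$$

For $t\le s+h$, the last term is $O(h)$. For later $t$, replacing $\xi_t$ by $\xi_{t-h}$ costs $O(h)$. Given the past at time $t-h$, the mean of $G(\zeta_t,V_{\beta(t)})$ is $O(e^{-c\bar\mu h})=O(h)$. Take expectations and apply Grönwall's inequality. ∎

## 3 Neural networks trained on noise-free samples

### 3.1 The model

Let $d\ge2$ and $\sigma(t)=1/(1+e^{-t})$. We arrange $m\ge3$ neurons in layers and write $k\prec j$ if $k$ lies in an earlier layer than $j$. The network is

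$$p_j=b_j+\tilde w_j\cdot x+\sum_{k\prec j}W_{jk}z_k,\qquad z_j=\sigma(p_j),\qquad u=b_0+\sum_{j=1}^m a_jz_j. \tag{6}$$

One layer gives the usual shallow network. Several layers give a densely connected one.

We set $\tilde w_j=\Gamma_jw_j$, where $\Gamma_j=\operatorname{diag}(\gamma_j,1,\dots,1)$ and the $\gamma_j>0$ are fixed and pairwise distinct. They may be arbitrarily close to $1$. This amounts to giving one input weight of each neuron its own learning rate. Results for all initial values need some such device, since otherwise identical neurons stay identical.

The parameter is $\theta=(\omega,b_0)$, where $\omega$ collects all $w_j,W_{jk},b_j,a_j$ with $j\geq1$. We take

$$X=\{|\omega|\le R,\ |b_0|\le R'\}.$$

The radius $R$ is arbitrary, and $R'>\sqrt mR+\sup|\ell|$, with the supremum over all labels in use. Then $\dot b_0=\ell-u$ points inwards at $|b_0|=R'$, so this constraint never acts on the flows.

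**Definition 1.** A parameter is *irreducible* if

1. no two neurons have the same incoming data $(\tilde w_j,(W_{jk})_k,b_j)$ up to sign;
2. every neuron has a non-zero weight from the preceding layer, the input being layer zero;
3. every neuron has a non-zero outgoing weight.

If condition 1 or 3 fails, or condition 2 fails in the first layer, then $u$ is constant along a line of parameters. Thus a critical point of $\Phi$ with invertible Hessian is irreducible as soon as condition 2 holds in the later layers. For shallow networks it is always irreducible.

Neurons can be permuted within a layer, and their signs can be flipped using $\sigma(-t)=1-\sigma(t)$. These operations generate a finite group of linear maps of $\mathbb R^K$ that preserve $u$. We call the images of $\theta$ its *copies*, and write $\mathcal M(\theta)$ for the set of copies in $X$.

### 3.2 Algebraic independence of neurons

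We write $\operatorname{td}$ for transcendence degree over $\mathbb C$ and use Theorem 3 of Ax (1971):

> Let $F$ be a field with derivations $D_1,\dots,D_k$ whose common constants are $\mathbb C$. Let $\chi_1,\dots,\chi_n\in F$ be $\mathbb Q$-linearly independent modulo $\mathbb C$. Let $E_1,\dots,E_n\in F\setminus\{0\}$ satisfy $D_lE_i=E_iD_l\chi_i$. Then $\operatorname{td}(\chi,E)\ge n+\operatorname{rank}(D_l\chi_i)$.

Let $Z\subset\mathbb R^d$ be an analytically embedded open ball of dimension $d$ or $d-1$. In the second case we call $Z$ a *hypersurface*. Restrict the neurons of one or two networks to $Z$. Modulo constants, the $p_j$ generate a free abelian group, of rank $n$ say. Choose a basis $\chi_1,\dots,\chi_n$ among the integer combinations of the $p_j$. Then

$$p_j=\nu_j\cdot\chi+\hat b_j\quad(\nu_j\in\mathbb Z^n,\ \hat b_j\in\mathbb R),\qquad \mathbb C(z)=\mathbb C(e^{\chi}),\qquad\chi_i\in\mathbb C(x,z).$$

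Apply Ax's theorem in the fraction field of the complex-valued analytic functions on $Z$. Coordinates $x_i$ whose differentials are independent modulo the $\mathrm d\chi_l$ are algebraically independent over $\mathbb C(\chi,e^\chi)$. Hence

$$\operatorname{td}(z)\le n,\qquad \operatorname{td}(x,z)\ge n+\dim Z. \tag{7}$$

If $\operatorname{td}(z)=n$, every polynomial identity among the $z_j$ on $Z$ remains true when $\chi$ is a free variable in $\mathbb C^n$. We call the neurons *free on $Z$* if $\operatorname{td}(x,z)=d+n$. In that case, identities in $(x,z)$ remain true for $(x,\chi)\in\mathbb C^{d+n}$. By (7), neurons are always free on open sets.

We combine this with an observation on poles. The poles of $\sigma$ are the odd multiples of the principal value $\log(-1)$.

**(P)** *Let $p_k$, $k\in I$, be non-constant on $Z$ and pairwise distinct up to sign. Let $j\in I$ maximize $|\nu_j|$. At almost every point of the hyperplane $\{p_j=\log(-1)\}\subset\mathbb C^n$, no $z_k$ with $k\in I\setminus\{j\}$ has a pole.*

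Otherwise $p_k$ would equal $s\log(-1)$ on the whole hyperplane, with $s$ odd. Since all coefficients are real, $p_k=sp_j$. Maximality gives $s=\pm1$, which is excluded.

Statements like the next lemma, and the use of poles to prove them, go back to Sussmann (1992), Fefferman (1994), Fukumizu (1996), and Vlačić and Bölcskei (2021). We need a version on hypersurfaces.

**Lemma 2.** *Let $\theta$ be irreducible, with neurons that are free on $Z$.*

*(a) The functions $1,x_1,\dots,x_d,z_1,\dots,z_m$ are linearly independent on $Z$.*

*(b) If $\partial_vu(\theta,\cdot)=0$ on $Z$ for some $v\in\mathbb R^K$, then $v=0$.*

*(c) If $u(\theta',\cdot)=u(\theta,\cdot)$ on an open set, then $\theta'$ is a copy of $\theta$.*

*Proof.* (a) We use induction over the layers. Suppose the claim holds for the layers before $l$. By conditions 1 and 2, the $p_j$ up to layer $l$ are non-constant on $Z$ and distinct up to sign. By (P), no $z_j$ can occur in a linear relation among $1$, $x$ and these neurons. The $x_i$ are algebraically independent, so the relation is trivial.

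(b) Let $p$ be $u$ or one of the $p_i$, and suppose $\partial_vp=0$ on $Z$. Let $W_j$ be the weight of $z_j$ in $p$, and $v_j$ the corresponding entry of $v$. For an affine function $L$,

$$0=L(x)+\sum_j\big(v_jz_j+G_j\,z_j(1-z_j)\big),\qquad G_j:=W_j\,\partial_vp_j.$$

Each $G_j$ is a polynomial in $x$ and the $z_k$ with $k\prec j$. Suppose some term has $v_j\ne0$ or $G_j\not\equiv0$. Among such terms take the last layer, and in it take $j$ with maximal $|\nu_j|$.

By (a) and condition 2, $\nu_j$ is not in the span of the $\nu_k$, $k\prec j$. So some direction in $\mathbb C^n$ changes $p_j$ and fixes all these $p_k$. Therefore, at almost every point of $\mathbb C^d\times\{p_j=\log(-1)\}$, the earlier $z_k$ are finite, and $G_j\ne0$ unless $G_j\equiv0$. The $j$-th term has a pole there. By (P), no other term does, which is a contradiction.

Thus $v$ vanishes on the incoming weights and the bias of $p$, and $\partial_vp_j=0$ whenever $W_j\neq0$. Starting from $u$ and going backwards, condition 3 reaches every neuron.

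(c) Group the non-constant neurons of both networks into classes with $p=\pm p'$. By freeness and (P), the functions $1$, $x$ and one activation per class are linearly independent. The neurons of $\theta$ lie in distinct classes.

Compare coefficients, starting from the outputs. If a node of $\theta$ agrees up to sign with a node of $\theta'$, then each neuron feeding the former with non-zero weight shares its class with a neuron feeding the latter. By condition 3, this gives an injection, hence a bijection, from the neurons of $\theta$ to those of $\theta'$. By condition 2 it does not decrease the layer index, so it preserves layers. Linear independence then determines the weights. ∎

For the rest of this section, fix an irreducible $\theta_*\in X$ and mark its quantities with a star. Put $\Delta(\theta,x)=u(\theta,x)-u_*(x)$.

**Proposition 3.** *There is a countable union $E$ of algebraic sets of codimension at least two in $\omega$-space with the following property. If $\omega\notin E$ and $\Delta(\theta,\cdot)=0$ on a hypersurface $Z$, then $x_1,\dots,x_d,z_1,\dots,z_m$ are algebraically independent on $Z$.*

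*Proof.* We put into $E$ the set $\{a=0\}$ and the sets

$$\Big\{\sum_jq_j\tilde w_j=\sum_kq_k^*\tilde w_k^*\Big\},\qquad q\in\mathbb Q^m\setminus\{0\},\ q^*\in\mathbb Q^m. \tag{8}$$

The latter have codimension $d\geq2$. Let $n$ be the rank on $Z$ of both networks together.

*Case 1: $\operatorname{td}(z,z^*)=n$.* We show that $\omega$ lies in one of finitely many algebraic sets of codimension at least two, which we add to $E$.

Group the neurons that are non-constant on $Z$ into classes with $p=\pm p'$ on $Z$. Applying (P) to $\Delta=0$ gives, for each class, an equation $\sum\pm a_j=\sum\pm a_k^*$ over its members. If two classes contain neurons of $\theta$, we have two independent equations for $a$.

Otherwise, consider the space of $v\in\mathbb R^d$ with $v\cdot x\in\mathbb C(z,z^*)$. By (7), its dimension is at most one. It contains $\tilde w_j$ if $p_j$ is constant, and $\tilde w_j\mp\tilde w_k$ if $p_j=\pm p_k$.

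- If all $p_j$ are constant, the matrix $(\tilde w_j)_j$ has rank at most one. This has codimension $(d-1)(m-1)\ge2$.
- If some $p_k$ is not constant, the matrix $(\tilde w_j-s_j\tilde w_k)_{j\ne k}$ has rank at most one for some $s_j\in\{0,\pm1\}$. This has codimension $(d-1)(m-2)\ge1$, and the equation for $a$ adds one more.

*Case 2: $\operatorname{td}(z,z^*)<n$.* By (7), $\operatorname{td}(z,z^*)=n-1$ and $x$ is algebraically independent over $\mathbb C(z,z^*)$. So if $\sum q_jp_j-\sum q_k^*p_k^*$ is constant on $Z$ for rational $q,q^*$, its coefficient of $x$ vanishes. By (8), $q=0$. Hence $n=m+n^*$, where $n^*$ is the rank of the starred network.

Say $a_1\ne0$. Then $\Delta=0$ gives $z_1\in\mathbb C(z_2,\dots,z_m,z^*)$, so

$$m+n^*-1=\operatorname{td}(z_2,\dots,z_m,z^*)\le m-1+\operatorname{td}(z^*)\le m-1+n^*.$$

Equality holds throughout. Thus $x,z_2,\dots,z_m$ are algebraically independent over $\mathbb C(z^*)$, and the starred neurons are free on $Z$. By Lemma 2(a), $u_*$ is not constant on $Z$. Therefore $x,z_2,\dots,z_m,u_*$ are algebraically independent. They all lie in $\mathbb C(x,z)$, since $u_*=u$ on $Z$. ∎

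We now fix a closed cube $Q\subset\mathbb R^d$, which may be arbitrarily small. We define

$$U=\{\theta\in X:\ \Delta(\theta,\cdot)\text{ takes both signs on }Q\},\qquad D=U\cap\operatorname{int}X.$$

Let $H$ be the union of the coordinate hyperplanes $\{\omega_i=0\}$. We use the following standard fact.

**(T)** *A relatively closed set of zero $(k-1)$-dimensional Hausdorff measure does not disconnect a domain in $\mathbb R^k$.*

**Corollary 4.** *Let $\theta\in U\setminus H$ with $\omega\notin E$, and let $v\neq0$. Then $\partial_vu$ does not vanish identically on*
$$N:=\overline{\{\Delta>0\}}\cap\overline{\{\Delta<0\}}\cap\operatorname{int}Q.$$
*In particular, $\Delta\,\partial_vu$ takes both signs on $Q$.*

*Proof.* The set $N$ disconnects $\operatorname{int}Q$, so it has positive $(d-1)$-dimensional measure. It is covered by countably many hypersurfaces, namely pieces of the regular zero sets of the $x$-derivatives of $\Delta$ of all orders. One of them, $Z$, meets $N$ in positive measure.

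If $\partial_vu=0$ on $N$, then $\Delta=\partial_vu=0$ on $Z$ by analyticity. The parameter $\theta$ is irreducible by (8) and because $\theta\notin H$. Its neurons are free on $Z$ by Proposition 3. This contradicts Lemma 2(b). ∎

### 3.3 Accessibility

A *word* is a finite sequence of samples $y_i=(x_i,u_*(x_i))$, $x_i\in Q$, with durations $t_i>0$. We identify it with the corresponding piecewise constant sample path. The *flow of $x$* is $\dot\theta=P_\theta(-\Delta(\theta,x)\nabla u(\theta,x))$.

The difficulty is that these flows cannot be run backwards. In particular, the orbit theory of Zhao et al. (2025), where labels are arbitrary, does not apply. Step 2 below starts from the maximal-dimension argument of Krener (1974).

**Proposition 5.** *For every $\theta_0\in X$, the closure $A$ of the set of points reached from $\theta_0$ by words contains a copy of $\theta_*$.*

*Proof.* Suppose not. The set $A$ is compact and forward invariant under all flows. By Lemma 2(c), $\Delta(\theta,\cdot)\not\equiv0$ for all $\theta\in A$. We will twice use the following remark, noting that a change of $b_0$ adds a constant to $\Delta$ and leaves $\nabla u$ unchanged.

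**(S)** *Let $\theta\in U$ and let $h$ be analytic. If $(\Delta+s)h\ge0$ on $Q$ for all small $|s|$, then $h\equiv0$.* Indeed, $h$ vanishes wherever $|\Delta|$ is small.

*Step 1: $A$ meets $U$.* Fix $x_0\in Q$. We have $v\cdot P_\theta(v)=|P_\theta(v)|^2$ and $\partial u/\partial b_0=1$. So $|\Delta(\cdot,x_0)|$ decays exponentially along the flow of $x_0$, and some $\theta\in A$ has $\Delta(\theta,x_0)=0$.

There are points $x\to x_0$ in $Q$ at which $\Delta(\theta,x)$ is non-zero with a fixed sign, say positive. Along the flow of such an $x$, the initial right derivative of $\Delta(\cdot,x_0)$ is

$$\Delta(\theta,x)\;\nabla u(\theta,x_0)\cdot P_\theta\big(-\nabla u(\theta,x)\big).$$

This is negative for $x$ near $x_0$, so the flow enters $U$. The other sign is symmetric.

*Step 2: $A\cap D$ has interior points.* We distinguish two cases.

- *Interior case.* If $A$ meets $D$, put $O=D$ and $F_x=\nabla u(\cdot,x)$.
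- *Boundary case.* Otherwise put $O=U\cap\{|\omega|=R\}$, and let $F_x$ be the part of $\nabla u(\cdot,x)$ tangent to this cylinder.

In the boundary case no flow enters $D$ from $A\cap U$, so

$$\Delta\;\omega\cdot\nabla_\omega u\le0\quad\text{on }(A\cap U)\times Q. \tag{9}$$

In both cases, the flow of $x$ started in $A\cap O$ follows the analytic field $-\Delta F_x$ for a short time.

Let $M\subset A\cap O$ be an embedded submanifold of maximal dimension. All fields $\Delta F_x$ are tangent to $M$, since otherwise a short flow would sweep out a manifold of higher dimension. As $\Delta(\theta,\cdot)\ne0$ on a dense set, all $F_x$ with $x\in Q$ are tangent to $M$. By analyticity, so is $F_{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$.

We claim that $M$ contains an irreducible point. Take an integral curve of $F_{\mathbf1}$ that starts in $M$, and continue it in $\mathbb R^K$ or in the infinite cylinder. It is analytic and exists for all $t\geq0$. In $\mathbb R^K$, this is because the gradient in each layer is bounded in terms of the weights of later layers.

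If the claim fails, then one of the conditions $\omega_i=0$ or $\tilde w_j=\pm\tilde w_k$ holds along the whole curve. The same linear condition holds for $\nabla_\omega u$, which differs from $\dot\omega$ by a multiple of $\omega$. Put $\delta_j=\partial u/\partial b_j$ at $x=\mathbf1$.

- The condition $a_j=0$ gives $z_j=0$, which is impossible.
- A vanishing bias or incoming weight of neuron $j$ gives $\delta_j=0$.
- The condition $\tilde w_j=\pm\tilde w_k$ gives $\gamma_j^2\delta_j=\pm\gamma_k^2\delta_k$ and $\delta_j=\pm\delta_k$. Again $\delta_j=0$.

So $\delta_j\equiv0$ along the curve for some $j$. Let $o$ be the vector of outgoing weights of $j$, including $a_j$. The chain rule gives

$$o\cdot\nabla_ou=z_j\delta_j/\sigma'(p_j)=0.$$

In the interior case, $|o|$ is therefore constant. So are the bias and incoming weights of $j$. Hence $\dot a_j=z_j$ is bounded below by a positive number, a contradiction.

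In the boundary case, $\omega$ follows a gradient flow on a sphere. It has a limit point with $\nabla_\omega u=s\omega$ for some $s\in\mathbb R$. There $sa_j=z_j>0$ and $s|o|^2=0$, again a contradiction. The claim follows.

At an irreducible point, the vectors $\nabla u(\theta,x)$, $x\in Q$, span $\mathbb R^K$ by Lemma 2(b). Hence $M$ is open in $O$. In the boundary case, (9) and (S) now give $\omega\cdot\nabla_\omega u\equiv0$ at that point, contradicting Lemma 2(b). So we are in the interior case, and $M$ is open in $D$.

*Step 3: $A$ contains $D$.* Let $b_-(\omega)$ and $b_+(\omega)$ be the minimum and maximum of $u_*-\sum a_jz_j$ on $Q$. Then

$$D=\{|\omega|<R,\ b_-(\omega)<b_0<b_+(\omega)\}.$$

Proposition 3, applied to a piece of a hyperplane, shows that the closed set $\{b_-=b_+\}$ lies in $E$. So $D$ is connected by (T), and $\theta_*\in\overline D$.

Let $\theta\in D\cap\partial A$. Take $\theta'\notin A$ close to $\theta$, a nearest point $\theta''\in A$, and $v=\theta'-\theta''$. Invariance of $A$ gives $\Delta\,\partial_vu\ge0$ on $Q$ at $\theta''$. Normalizing $v$ and letting $\theta'\to\theta$, we obtain the same inequality at $\theta$ for some unit vector $v$. By Corollary 4, $\theta\in H$ or $\omega\in E$.

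By (T), $\partial A$ therefore disconnects no component of $D\setminus H$. Hence every component that meets $\operatorname{int}A$ lies in $A$. Step 2 provides one such component.

It remains to cross $H$. Take a ball in $D$ that is centered on $\{\omega_i=0\}$ and meets no other coordinate hyperplane. Suppose one half, say $\{\omega_i>0\}$, lies in $A$.

If $\Delta\,\partial_{\omega_i}u>0$ for some point of the central disc and some $x\in Q$, the flow of $x$ carries an open subset of $A$ into the other half. Otherwise, (S) and analyticity give $\partial_{\omega_i}u\equiv0$ on the whole hyperplane. This is false. If $\omega_i=a_j$, the derivative is $z_j$. For any other coordinate, the derivative is non-zero at $x=\mathbf1$ when all $a_j=1$ and all other parameters vanish.

By (T), removing the pairwise intersections of the hyperplanes leaves $D$ connected. So these crossings reach every component. Thus $A\supset\overline D\ni\theta_*$, a contradiction. ∎

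Compactness of $X$ and (5) make this uniform.

**Corollary 6.** *For every $\rho>0$ there are $T_0,\delta>0$ and finitely many words of duration at most $T_0$ with the following property. For each $\theta_0\in X$ one of these words, and every sample path within $L^1$-distance $\delta$ of it, leads from $\theta_0$ to within $\rho$ of $\mathcal M(\theta_*)$.*

## 4 Stochastic gradient processes with small or decreasing learning rate

### 4.1 A criterion for the longtime limit

Following the approach of Freidlin and Wentzell (2012), we compare the cost of entering a neighborhood with the cost of leaving it. One-sided bounds suffice, so we need no large deviation principle.

Let $\mathcal M\subset X$ be finite and put $B_\rho=\{\theta\in X:\operatorname{dist}(\theta,\mathcal M)\le\rho\}$. Write $e=e(\theta)$ for $\theta$ minus the nearest point of $\mathcal M$.

**Proposition 7.** *Let Assumption 1 hold. Suppose there are positive numbers $\rho_0,c_0,T,J,\rho,\alpha,\tau$ with $3\rho\le\rho_0$ and $\alpha\rho^2>J$ such that the following conditions hold.*

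*(C1) The points of $\mathcal M$ are more than $4\rho_0$ apart, and $e\cdot\nabla\Phi(\theta)\ge c_0|e|^2$ on $B_{\rho_0}$.*

*(C2) For all large $\bar\mu$ and from every state, $\xi$ visits $B_{\rho_0}$ during any interval of length $T$ and speed $\bar\mu$ with probability at least $\exp(-J\bar\mu)$.*

*(C3) Whenever $\rho\le|e(\theta)|\le2\rho$, the function $\psi_\theta:=\alpha\,e\cdot\nabla f(\theta,\cdot)$ satisfies*
$$\sup_y\mathbb E_y\exp\Big(-\int_0^\tau\psi_\theta(V_s)\,\mathrm ds\Big)\le\frac12.$$

*Then, from every initial state:*

*(a) If Assumption 2 holds and $\limsup\mu(t)/\log t<1/J$, then $\operatorname{dist}(\xi_t,\mathcal M)\to0$ in probability.*

*(b) For every $\delta>0$, $\lim_{\varepsilon\to0}\limsup_{t\to\infty}\mathbb P(\operatorname{dist}(\theta_t^\varepsilon,\mathcal M)>\delta)=0$.*

*Proof.* (a) Choose $J'\in(J,\alpha\rho^2)$ with $J'\limsup\mu(t)/\log t<1$. Put $\bar\mu=\mu(t)$ and $L=\exp(J'\bar\mu)$. Then $L=o(t)$, so $\mu/\bar\mu\to1$ uniformly on $[t-2L,t]$. By (4) and (C1), the full gradient flow started in $B_{\rho_0}$ is within $\rho_0\exp(-c_0s)$ of $\mathcal M$ after time $s$.

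*Entering.* Combine (C2), the strong Markov property and Lemma 1. For some fixed $T'$, each subinterval of length $T'$ contains a visit to $B_\rho$ with conditional probability at least $\frac12\exp(-J\bar\mu)$. Since $J'>J$, a visit occurs in $[t-2L,t-L]$ with probability tending to one. Let $s_0$ be the first such time.

*Staying.* Define $s_k$ by $\beta(s_k)=\beta(s_0)+k\tau$, as long as $s_k\le t$. There are $O(L\bar\mu)$ such times, and $\xi$ moves by $O(1/\bar\mu)$ between two of them. Put $Y_k=\frac12\alpha\bar\mu|e(\xi_{s_k})|^2$. If $\xi_{s_k}\in B_{2\rho}$, then (4) and a change of time give

$$Y_{k+1}-Y_k\le-\int_0^\tau\psi_{\xi_{s_k}}\big(V_{\beta(s_k)+s}\big)\,\mathrm ds+o(1).$$

The error is deterministic and uniform in $k$. We use (C3) outside $B_\rho$ and the boundedness of $\psi$ inside. For large $t$, on $\{\xi_{s_k}\in B_{2\rho}\}$,

$$\mathbb E\big[\exp Y_{k+1}\mid\mathcal F_{\beta(s_k)}\big]\le\exp Y_k+C\exp(\alpha\bar\mu\rho^2/2).$$

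Outside $B_{2\rho}$ we have $Y_k>2\alpha\bar\mu\rho^2$. By optional stopping, some $\xi_{s_k}$ leaves $B_{2\rho}$ with probability at most

$$CL\bar\mu\exp(-3\alpha\bar\mu\rho^2/2)\to0.$$

So $\xi$ stays in $B_{\rho_0}$ throughout $[t-L,t]$ with probability tending to one.

*Converging.* For fixed $T''$, Lemma 1 on $[t-T'',t]$ bounds $\operatorname{dist}(\xi_t,\mathcal M)$ by $\rho_0\exp(-c_0T'')$ plus a term that vanishes in probability. Since $T''$ is arbitrary, (a) follows.

(b) Take $\bar\mu=1/\varepsilon$ and any $J'\in(J,\alpha\rho^2)$. The same estimates hold uniformly in $t\ge2L$ as $\varepsilon\to0$. ∎

### 4.2 Selection of an arbitrary local minimizer

**Assumption 3.** $S$ is the closure of a bounded, connected, open set $S^\circ\subset\mathbb R^{d+1}$. The measure $\pi$ is concentrated on $S^\circ$ and has a positive continuous density there.

For example, $x$ may be uniform on a cube, and $\ell=g(x)$ plus uniform noise of any amplitude, for any continuous $g$. The network need not fit the data well. We now state the main result.

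**Theorem 8.** *Let Assumption 3 hold. Let $\theta_*\in X$ be irreducible, with $\nabla\Phi(\theta_*)=0$ and $\nabla^2\Phi(\theta_*)$ positive definite. For every $\Lambda\ge1$ there are $C_0,\kappa_0>0$ with the following property. Let $0<\kappa\le\kappa_0$, and let $V$ be a weighted jump process with*

$$\Lambda^{-1}\le\frac{\lambda(y)}{\kappa+f(\theta_*,y)}\le\Lambda\qquad(y\in S). \tag{10}$$

*Then, from every initial state:*

*(a) If Assumption 2 holds and $\limsup\mu(t)/\log t<1/(C_0\kappa)$, then $\operatorname{dist}(\xi_t,\mathcal M(\theta_*))\to0$ in probability.*

*(b) For every $\delta>0$, $\lim_{\varepsilon\to0}\limsup_{t\to\infty}\mathbb P(\operatorname{dist}(\theta_t^\varepsilon,\mathcal M(\theta_*))>\delta)=0$.*

*Proof.* We verify the conditions of Proposition 7 for $\mathcal M=\mathcal M(\theta_*)$. All copies are nondegenerate local minimizers with the same residual $r_*(y)=u_*(x)-\ell$. So (C1) holds for some $\rho_0,c_0$. Below, $C$ does not depend on $\kappa$ or $\alpha$.

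*Condition (C2).* We have $\pi(r_*)=\partial\Phi(\theta_*)/\partial b_0=0$. Since $S^\circ$ is connected, $r_*$ has a zero in $S^\circ$. Hence $S^\circ$ contains the graph of $u_*$ over a small cube $Q$. Apply Corollary 6 with this cube and the radius $\rho_0$. For a word $(y_i,t_i)_i$ from the resulting list and a small $\delta'>0$, put

$$S_i=\{y\in S:\ |y-y_i|<\delta',\ f(\theta_*,y)\le\kappa\}. \tag{11}$$

Since the density is positive near $y_i$, we have $\pi(S_i)\ge c\sqrt\kappa$ for $\kappa\le1$.

Consider the following event. The process $V_{\beta(\cdot)}$ makes its first jump within time $\delta'$. Its $i$-th jump lands in $S_i$, and it stays there for a time in $[t_i,t_i+\delta']$. If $\delta'$ is small, independently of $\kappa$, this path is within $L^1$-distance $\delta$ of the word, and the event takes time at most $T:=T_0+1$.

On $S_i$ we have $\lambda\le2\Lambda\kappa$. For large $\bar\mu$, the $i$-th stay therefore has probability at least

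$$e^{-\lambda\bar\mu t_i}\big(1-e^{-\lambda\bar\mu\delta'/2}\big)\ge\tfrac12\exp(-2\Lambda\kappa\bar\mu t_i).$$

The remaining factors are bounded below uniformly in large $\bar\mu$. Thus (C2) holds with $J=C_0\kappa$, where $C_0=3\Lambda T_0$.

*Condition (C3).* Put $\rho=\kappa^{1/4}$. Let $\rho\le|e|\le2\rho$, and write $r=u(\theta,x)-\ell$ and $\psi=\psi_\theta$. Taylor's formula gives $e\cdot\nabla u=r-r_*+O(|e|^2)$. Completing the square,

$$e\cdot\nabla f=r\big(r-r_*+O(|e|^2)\big)\ge-C(r_*^2+|e|^4)\ge-C\lambda.$$

For a small $\alpha$, independent of $\kappa$, we therefore have $\psi\ge-\lambda/2$. This implies $\lambda+\psi\ge(\lambda+|\psi|)/3$.

We also have $|\psi|\le C\alpha|e|(|r_*|+|e|)$. Where $|r_*|\ge|e|$, this gives $\psi^2/\lambda\le C\alpha^2|e|^2$. Elsewhere it gives $|\psi|\le C\alpha|e|^2$. Hence

$$\int\frac{\psi^2}{\lambda+\psi}\,\mathrm d\pi\le C\alpha|e|^2\big(\alpha+\pi(|r_*|<2\rho)\big).$$

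The graph $\{r_*=0\}$ is a $\pi$-null set. Choosing first $\alpha$ and then $\kappa_0$ small, we make the right-hand side at most $\frac12c_0\alpha|e|^2$. By (C1), $\pi(\psi)\ge c_0\alpha|e|^2$. Therefore

$$\pi(\lambda)\Big(1-\pi_\lambda\Big(\frac{\lambda}{\lambda+\psi}\Big)\Big)=\pi(\psi)-\int\frac{\psi^2}{\lambda+\psi}\,\mathrm d\pi\ \ge\ \tfrac12c_0\alpha\rho^2.$$

Now fix $\kappa$. By the last bound, there is $\varsigma>0$, independent of $\theta$, such that $\varphi:=\lambda/(\lambda+\psi-\varsigma)$ satisfies $\pi_\lambda(\varphi)\le1$ and is bounded above and below by positive constants. Then

$$\mathcal L\varphi-(\psi-\varsigma)\varphi=\lambda\big(\pi_\lambda(\varphi)-1\big)\le0.$$

Thus $\varphi(V_s)\exp\big(\varsigma s-\int_0^s\psi(V_{s'})\,\mathrm ds'\big)$ is a supermartingale. The expectation in (C3) is at most $e^{-\varsigma\tau}\max\varphi/\min\varphi$, which is below $1/2$ for large $\tau$.

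Finally, $3\rho\le\rho_0$ and $\alpha\rho^2=\alpha\sqrt\kappa>C_0\kappa=J$ for small $\kappa$. ∎

Every schedule with $\mu(t)=O(\log t)$ that satisfies Assumption 2 is covered once $\kappa$ is small. Condition (10) also allows the normalization $\pi(\lambda)=1$. So index processes with the same stationary measure, the same mean switching rate and the same schedule can select different minimizers.

Exact knowledge of $\theta_*$ is not required either. The rate $\kappa+f(\hat\theta,\cdot)$ satisfies (10) with a fixed $\Lambda$ whenever $|\hat\theta-\theta_*|\le\sqrt\kappa$.

## 5 From continuous dynamics to importance sampling

Replacing each stay of the weighted jump process by one Euler step gives SGD with importance sampling. In this setting we let $\kappa$ decrease together with the step size. Put $\kappa_n=n^{-\vartheta}$ and $\lambda_n=\kappa_n+f(\theta_*,\cdot)$. Draw independent samples $y_n\sim\pi_{\lambda_n}$ and set

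$$\theta_n=\operatorname{proj}_X(\theta_{n-1}+v_n),\qquad v_n=-\frac{h\kappa_n}{\lambda_n(y_n)}\nabla f(\theta_{n-1},y_n). \tag{12}$$

This method is unbiased for (1). The conditional mean of $v_n$ is $-\eta_n\nabla\Phi(\theta_{n-1})$, with step size

$$\eta_n=\frac{h\kappa_n}{\pi(\lambda_n)}\sim\frac{h}{\Phi(\theta_*)}\,n^{-\vartheta}.$$

**Theorem 9.** *Let $\pi$ and $\theta_*$ be as in Theorem 8. For every sufficiently small $h>0$ there is $\vartheta_0>0$ with the following property. For $0<\vartheta\le\vartheta_0$ and every $\theta_0\in X$, the iterates (12) converge almost surely to a copy of $\theta_*$.*

*Proof.* We keep the notation of the previous proof.

*Entering.* Apply Corollary 6 with radius $\rho_0/4$. To follow a word, draw samples from the set $S_i$ in (11), with $\kappa=\kappa_n$, until the effective steps $h\kappa_n/\lambda_n(y_n)$ add up to at least $t_i$. These steps lie in $[h/2,h]$. So each word needs at most $N$ draws, for some $N=N(h)\ge1$.

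As $h\to0$, the projected Euler scheme converges to the projected flow, uniformly in the initial value and on bounded time intervals. Moving the samples by $\delta'$ changes the scheme by $O(\delta')$, since the projection is non-expansive. For small $h$ and $\delta'$, the iterates therefore reach $B_{\rho_0/2}$.

Each required draw has probability $\pi_{\lambda_n}(S_i)\ge c\kappa_n^{3/2}$. Put $\vartheta_0=2/(3N)$. The $k$-th block of $N$ steps then contains a visit to $B_{\rho_0/2}$ with conditional probability at least $c/k$. By the conditional Borel–Cantelli lemma, there are almost surely infinitely many visits.

*Staying.* Let $\theta_{n-1}\in B_{\rho_0}$ and $e=e(\theta_{n-1})$. We condition on the past. By (C1), $\mathbb E[e\cdot v_n]\le-c\kappa_n|e|^2$. The bound $|\nabla f|\le C(|r_*|+|e|)$ gives

$$|v_n|\le C(\sqrt{\kappa_n}+|e|),\qquad \mathbb E|v_n|^2\le C\kappa_n^2+C\kappa_n|e|^2\,\pi(\kappa_n/\lambda_n).$$

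Here $\pi(\kappa_n/\lambda_n)\to0$ by dominated convergence.

Fix an integer $q\ge1$ with $\vartheta(q+1)>1$. Non-expansiveness and Taylor's formula give

$$|e(\theta_n)|^{2q}\le|e+v_n|^{2q}\le|e|^{2q}+2q|e|^{2q-2}\,e\cdot v_n+C(|e|+|v_n|)^{2q-2}|v_n|^2.$$

By Young's inequality, for all large $n$,

$$\mathbb E|e(\theta_n)|^{2q}\le(1-c\kappa_n)|e|^{2q}+C\kappa_n^{q+1}. \tag{13}$$

Hence $|e(\theta_n)|^{2q}+C\sum_{k>n}\kappa_k^{q+1}$ is a non-negative supermartingale until $\theta_n$ leaves $B_{\rho_0}$. After a sufficiently late visit to $B_{\rho_0/2}$, the iterates thus never leave $B_{\rho_0}$ with probability at least $1/2$.

On this event, $|e(\theta_n)|$ converges and $\sum\kappa_n|e(\theta_{n-1})|^{2q}<\infty$ by (13). Since $\sum\kappa_n=\infty$, the limit is zero. Then $v_n\to0$ as well, so $\theta_n$ converges to a single copy.

The conditional probability of convergence is therefore at least $1/2$ infinitely often. Lévy's zero-one law completes the proof. ∎

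Thus importance sampling by the loss of a reference model can force SGD to reproduce that model, although every gradient estimate is unbiased and no label is changed.

## 6 Application: global convergence for noisy functional data

Theorem 8 adapts the index process to the minimizer. We now fix the index process first. As in the regression example of Jin et al. (2021), we observe a function $g$ that is a smooth truth plus a continuous perturbation.

**Theorem 10.** *Let $(x_t)$ be an admissible input process on $Q=[-1,1]^d$. Let $\theta^\circ$ be irreducible, with all its copies in $\operatorname{int}X$. There are $\eta,J>0$ with the following property. Let $g$ be continuous with $\|g-u(\theta^\circ,\cdot)\|_\infty\le\eta$, and put $V_t=(x_t,g(x_t))$. If Assumption 2 holds and $\limsup\mu(t)/\log t<1/J$, then from every initial state*

$$\operatorname{dist}\big(\xi_t,\operatorname*{argmin}_X\Phi\big)\to0\quad\text{in probability}.$$

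*Proof.* We verify the conditions of Proposition 7. The constants $C,\rho_0,c_0,J,\tau$ below do not depend on $\eta$ or $g$.

*Condition (C1).* Let $\Phi^\circ$ be the risk for $g=u(\theta^\circ,\cdot)$. By Lemma 2, it vanishes exactly at the copies of $\theta^\circ$. Its Hessian at a copy is the positive definite matrix $\pi(\phi\phi^\top)$, where $\phi$ is the function $x\mapsto\nabla u$ at that copy.

We have $\|\Phi-\Phi^\circ\|_{C^2(X)}\le C\eta$. For small $\eta$, each copy therefore has a fixed neighborhood containing exactly one critical point of $\Phi$, and this point is within $C\eta$ of the copy. The global minimizers are among these points, and the symmetries permute them transitively. So they form the set $\mathcal M=\operatorname{argmin}_X\Phi$, and (C1) holds.

*Condition (C2).* Apply Corollary 6 to $\theta^\circ$ with radius $\rho_0/2$. On an interval of speed $\bar\mu$, a letter $(x_i,t_i)$ corresponds to at most $\bar\mu t_i+1$ intervals of length at most one for the input process. Apply (3) on each of them with tolerance $\delta'$.

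For some $p=p(\delta')\in(0,1)$, with probability at least $p^{\bar\mu t_i+1}$, the path $x_{\beta(\cdot)}$ is within $L^1$-distance $2\delta'(t_i+1/\bar\mu)$ of $x_i$ during this letter. The perturbation of the labels adds at most $\eta T_0$ over the whole word. For small $\delta'$ and $\eta$, we obtain (C2) with $J=(T_0+1)\log(1/p)$.

*Condition (C3).* Put $\rho=\sqrt\eta$ and $\alpha=\alpha_0/\eta^2$. For $\rho\le|e|\le2\rho$, both $u-g$ and $e\cdot\nabla u$ equal $\phi\cdot e+O(\eta)$. If $\eta\le\alpha_0/2$, it follows that

$$\psi_\theta\ge\alpha\big(\tfrac12(\phi\cdot e)^2-C\eta^2\big)\ge\big(\phi\cdot e/|e|\big)^2-C\alpha_0.$$

By Assumption 1, the time averages of $\phi\phi^\top(x_s)$ converge in $L^2$ to $\pi(\phi\phi^\top)$, uniformly in the initial point. So we can choose $\tau$ with

$$\sup_x\sup_{|v|=1}\mathbb E_x\exp\Big(-\int_0^\tau(\phi(x_s)\cdot v)^2\,\mathrm ds\Big)\le\frac14.$$

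Then choose $\alpha_0$ with $e^{C\alpha_0\tau}\le2$. This gives (C3).

Finally, $3\rho\le\rho_0$ and $\alpha\rho^2=\alpha_0/\eta>J$ for small $\eta$. ∎

Spurious local minimizers do occur in these settings. Take $\theta_*=\theta^\circ$ and a parameter $\theta\in D$ as in Corollary 4. Choose $K$ points of $N$ at which the gradients $\nabla u(\theta,\cdot)$ are linearly independent, and label them by $u_*$. For the uniform measure on these samples, $\theta$ is a nondegenerate minimizer.

Now add a small multiple of the uniform measure on $Q$, again labeled by $u_*$. A nondegenerate local minimizer survives near $\theta$. It has positive risk, whereas $\Phi(\theta^\circ)=0$. It remains spurious after a slight smoothing of the measure, so that Assumption 3 holds. The full gradient flow started near this point never leaves it.

## 7 Conclusions and outlook

For the networks (6), the stationary measure of the data determines the local minimizers, but it places no restriction on which nondegenerate, irreducible one is reached in the long run. That choice can be made entirely by the sampling pattern. The independence of the index process found by Jin et al. (2021) is thus a feature of the convex case. For a fixed pattern and accurate enough data, sampling noise alone still anneals the process to the global minimizer.

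These results have limits. They are asymptotic, and we give no useful bound on the time needed. Theorems 8 and 9 use the selected minimizer, or an estimate of it, so they describe implicit regularization rather than a way of finding an unknown minimizer. We also use a projection, slightly different learning rates for the neurons, and skip connections in deep networks.

Sections 4 to 6 rely on the architecture only through its symmetries, Lemma 2 and Corollary 6. Proving analogues for physics-informed networks would extend the results to that setting. It would also be interesting to know which minimizer reflected Brownian motion selects when the data are far from any network.
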